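# The minimax risk of collaborative likelihood-ratio estimation on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a weighted graph holds $n$ observations from each of two unknown densities, and the relative likelihood-ratios of the nodes vary smoothly over the graph in a reproducing kernel Hilbert space (RKHS). De la Concha, Vayatis and Kalogeratos introduced this problem and proved an upper bound for their estimator, GRULSIF. We determine the minimax risk under their assumptions, up to constant factors, on every weighted graph and for every $n\ge1$. It is an explicit function of the low-frequency part of the Green matrix of the graph, and it can be smaller than the known bound by a power of the number of nodes. For Sobolev and Matérn kernels we also determine the minimax risk on every graph, with no capacity assumption on the distributions. It follows a second formula and can again be polynomially smaller. Both rates are attained by a clipped, low-pass version of GRULSIF.

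**Keywords:** likelihood-ratio estimation, kernel methods, graph regularization, multitask learning, minimax rates.

## 1. Introduction

Two-sample testing, change-point detection and importance weighting all rely on the ratio of two densities. Likelihood-ratio estimation (LRE) fits this ratio directly from samples (Nguyen et al., 2010), often in the bounded *relative* form of Yamada et al. (2011). Kernel methods for a single ratio remain an active subject (Bach, 2026; Liu et al., 2026). When many sensors or sites face related LRE problems, it is natural to ask how much they can gain by working together.

De la Concha et al. (2022) placed $N$ such problems on the nodes of a graph and proposed GRULSIF, a least-squares estimator with a Laplacian penalty. Their analysis rests on the local Rademacher complexities of Yousefi et al. (2018). It sees the graph through one number, the largest diagonal entry of the inverse regularized Laplacian. It also pays more than four powers of a uniform bound on the hypothesis class, and it comes without a lower bound.

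Neighboring problems show that the whole spectrum should matter. Maurer (2006) and Wang et al. (2018) give $n^{-1/2}$ bounds for graph-regularized learning with Lipschitz losses, in terms of the trace of the same inverse. Solnon (2013) computes oracle risks for multitask kernel regression with a shared design. Minimax rates for scalar graph signals are known on grids and grid-like graphs (Sadhanala et al., 2016; Kirichenko and van Zanten, 2018), and Tyagi (2025) gives upper bounds for vector signals with node-specific designs. These results do not determine the risk when the graph is arbitrary and each node has its own unknown distributions.

The main contribution of this paper is to determine that risk. Theorem 3 gives matching upper and lower bounds on every graph under the assumptions of de la Concha et al., and Theorem 4 does so for Sobolev kernels. For an illustration, take the complete graph with $n$ fixed and covariance eigenvalues decaying as $j^{-\zeta}$, where $\zeta>1$. The known bound is of order $N^{-1/(1+\zeta)}$. The minimax risk under the same assumptions is of order $N^{-1/2}$, and for a Sobolev kernel it is of order $N^{-\zeta/(1+\zeta)}$.

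The upper bounds come from one oracle inequality, which also sharpens the guarantee for the original GRULSIF. The lower bounds need two facts about Laplacians: a packing lemma that converts low-frequency trace into disjoint groups of nodes, and a sandpile argument that identifies the nodes whose ratios cannot be learned.

***Organization of the paper.*** Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the guarantees, which Section 5 evaluates on standard graphs. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries and problem statement

***General notations.*** Let $A$ be a symmetric matrix. Then $A_S$ is its principal submatrix on $S$, $A_+$ is its positive part, and $\|A\|$ is its operator norm. We write $\#(A,\tau)$ for the number of eigenvalues larger than $\tau$, and $A^{>\tau}$ for the matrix in which all other eigenvalues are replaced by zero. The symbol $A_S^{>\tau}$ means $(A_S)^{>\tau}$. Matrices act in the obvious way on vectors with entries in a Hilbert space.

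### 2.1 Problem statement

The graph has a node set $V$ of size $N$, symmetric weights $W_{uv}\ge0$ and Laplacian $\mathcal L$. Node $v$ observes $n$ pairs $(x_{v,i},x'_{v,i})$ in $\mathcal X^2$, with marginal densities $p_v$ and $q_v$. Fix $\alpha\in(0,1)$ and put
$$m_v=(1-\alpha)p_v+\alpha q_v,\qquad r_v=q_v/m_v\in[0,1/\alpha],\qquad \beta=(1-\alpha)/\alpha .$$
The ratio $r_v$ is defined $m_v$-almost everywhere. Since $\int r_v\,dm_v=1$, we have $\int(r_v-1)^2dm_v\le\beta$.

The error of $\mathbf f=(f_v)_{v\in V}$ is
$$\mathcal E(\mathbf f)=\frac1N\sum_{v\in V}\int(f_v-r_v)^2\,dm_v .$$
This is exactly twice the average gap between Pearson's divergence and its variational lower bound at $f_v$. Our results therefore cover both quantities bounded by de la Concha et al.

### 2.2 Important notions for smoothness over graphs

Fix $\gamma>0$. Let $D=\mathcal L+\gamma I$, and call $M=D^{-1}$ the *Green matrix*. The energy of a map $y$ from $V$ to a Hilbert space is
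$$\mathcal D(y)=\sum_{u,v}D_{uv}\langle y_u,y_v\rangle=\frac12\sum_{u,v}W_{uv}\|y_u-y_v\|^2+\gamma\sum_v\|y_v\|^2 .$$

For a map defined on $S\subset V$, let $\mathcal D_S(y)=\sum_{u,v\in S}((M_S)^{-1})_{uv}\langle y_u,y_v\rangle$. By the Schur complement formula, this is the least energy of an extension of $y$ to $V$. The minimizer is the *harmonic extension* $\tilde y$, which is linear in $y$ and satisfies $D\tilde y=0$ outside $S$. If $\Phi$ is $\kappa$-Lipschitz and $\Phi(0)=0$, composing $\tilde y$ with $\Phi$ shows that
$$\mathcal D_S(\Phi\circ y)\le\kappa^2\,\mathcal D_S(y).\tag{1}$$

## 3. Clipped low-pass GRULSIF

Let $\mathbb H$ be an RKHS on $\mathcal X$ with kernel $K$. The empirical loss is
$$\hat L(\mathbf f)=\frac1n\sum_{v\in V}\sum_{i=1}^n\Big[\frac{1-\alpha}2f_v(x_{v,i})^2+\frac\alpha2f_v(x'_{v,i})^2-f_v(x'_{v,i})\Big].$$
Penalized GRULSIF minimizes $\hat L/N+\lambda\mathcal D/2$ over $\mathbb H^N$. Constrained GRULSIF minimizes $\hat L$ over the ball $\{\mathcal D\le\Lambda^2\}$.

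A *configuration* is a pair $(S,A)$, where $S\subset V$ and $A$ is a positive semidefinite matrix indexed by $S$. For $w\in\mathbb H^S$, let $\mathbf f^w$ equal $A^{1/2}w$ on $S$ and the constant $1$ at all other nodes. Let $\hat{\mathbf H}$ be the Hessian of the quadratic map $w\mapsto\hat L(\mathbf f^w)$. With $\eta=2\alpha^2n$, define
$$\operatorname{Crit}(S,A,w)=\hat L(\mathbf f^w)+\frac12\|w\|^2+\frac1{2\eta}\log\det(I+\hat{\mathbf H}).$$

Given a finite list $\mathcal A$ of configurations, we minimize this criterion over $\mathcal A$ and $w$, and clip the resulting functions to $[0,1/\alpha]$. Call the result $\tilde{\mathbf f}$. Each configuration requires one linear system and one determinant of order $2n|S|$.

The determinant serves only to compare configurations, as in evidence maximization (MacKay, 1992). The single configuration $(V,M/(N\lambda))$ gives clipped penalized GRULSIF. Our optimal configurations also delete the small eigenvalues of $M$, as Laplacian eigenmaps do for scalar signals (Sadhanala et al., 2016).

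## 4. Convergence guarantees

We use the four assumptions of de la Concha et al. (2022), with common values of $s$ and $\zeta$ as in their final bound.

**Assumption 1.** The $nN$ pairs are independent, and identically distributed within each node. The two members of a pair may be dependent.

**Assumption 2.** The kernel is measurable and bounded, and $\mathbb H$ is separable.

**Assumption 3.** The vector $\mathbf r=(r_v)$ has a version in $\mathbb H^N$ with $\mathcal D(\mathbf r)\le\Lambda^2$.

**Assumption 4.** For some $s>0$ and $\zeta>1$, the $j$-th largest eigenvalue of each covariance operator $\Sigma_v=\int K(x,\cdot)\otimes K(x,\cdot)\,dm_v(x)$ is at most $s^2j^{-\zeta}$.

Let $b$ bound $|f_v(x)|$ over all $v$, all $x$ and all $\mathbf f$ with $\mathcal D(\mathbf f)\le\Lambda^2$. Let $M_{\max}=\max_vM_{vv}$. In our normalization, Theorem 2 of their arXiv text states that constrained GRULSIF satisfies, with probability $1-\delta$,
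$$\mathcal E\lesssim_\zeta\Big(b+\frac1\alpha\Big)^{4+\frac{2\zeta}{1+\zeta}}\Big(\frac{s^2\Lambda^2M_{\max}}N\Big)^{\frac1{1+\zeta}}n^{-\frac\zeta{1+\zeta}}+\Big(b+\frac1\alpha\Big)^4\frac{\log(1/\delta)}{nN}.\tag{2}$$
Our comparisons refer to this statement.

### 4.1 An oracle inequality

For a configuration $(S,A)$, put
$$\mathbf H=\mathbb E\hat{\mathbf H}=A^{1/2}\operatorname{diag}(\Sigma_v)_{v\in S}\,A^{1/2},\qquad\Gamma=\log\det(I+\mathbf H).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $(S,A)\in\mathcal A$ and $w\in\mathbb H^S$, and let*
$$R=\mathcal E(\mathbf f^w)+\frac{\|w\|^2}N+\frac{\Gamma+\log|\mathcal A|}{\alpha^2nN}.$$
*Then $\mathbb E\,\mathcal E(\tilde{\mathbf f})\le6R$. If moreover $B\ge1/\alpha$ and $|f^w_v-r_v|\le B$ holds $m_v$-a.e. for all $v$, then with probability at least $1-\delta$,*
$$\mathcal E(\tilde{\mathbf f})\le12R+\frac{24B^2\log(3/\delta)}{nN}.$$

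There is no minimal sample size, and tuning over a list needs no held-out data. To state the consequences, let
$$F(x)=\min\{x,x^{1/\zeta}\},\qquad a_\zeta=\max\Big\{\frac\zeta{\zeta-1},\frac\pi{\sin(\pi/\zeta)}\Big\}.$$

**Corollary 2.** *Suppose Assumptions 1–4 hold, and put*
$$\bar M=\Big(\frac1N\sum_vM_{vv}^{1/\zeta}\Big)^\zeta,\qquad R_0=\Big(\frac{s^2\Lambda^2\bar M}N\Big)^{\frac1{1+\zeta}}(\alpha^2n)^{-\frac\zeta{1+\zeta}}.$$
*After clipping, constrained GRULSIF and penalized GRULSIF with $\lambda=R_0/\Lambda^2$ each satisfy, with probability at least $1-\delta$,*
$$\mathcal E\le12(1+a_\zeta)R_0+\frac{24\log(3/\delta)}{\alpha^2nN}.$$
*Without clipping, constrained GRULSIF satisfies this bound multiplied by $(1+\alpha b)^2$.*

Compared with (2), the clipped bound removes $b$ and four powers of $1/\alpha$. It also replaces $M_{\max}$ by $\bar M\le\operatorname{tr}M/N\le M_{\max}$. It is still not the minimax rate.

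### 4.2 The minimax risk under the capacity condition

Let $g_v(\tau)=(M^{>\tau})_{vv}$ be the diagonal of the low-frequency part of the Green matrix, and define
$$\Psi=\inf_{\tau>0}\Big\{s^2\Lambda^2\tau+\sum_{v\in V}\min\Big(\beta,\ \frac{F(g_v(\tau)/\tau)}{\alpha^2n}\Big)\Big\}.\tag{3}$$

**Theorem 3.** *There are constants $c_\zeta,C_\zeta>0$, depending only on $\zeta$, such that the following holds for every weighted graph, every $\gamma>0$ and every $n\ge1$.*

*(a) There is a configuration, depending only on the graph and on $(\gamma,\Lambda,s,\zeta,\alpha,n)$, for which Assumptions 1–4 imply $\mathbb E\,\mathcal E(\tilde{\mathbf f})\le C_\zeta\Psi/N$. With probability at least $1-\delta$,*
$$\mathcal E(\tilde{\mathbf f})\le C_\zeta\frac\Psi N+\frac{24\max(b,1/\alpha)^2\log(3/\delta)}{nN}.$$

*(b) There is a bounded kernel on $[0,1]$, depending only on $(s,\zeta,\alpha)$, such that whenever $\Lambda^2\ge8\gamma N/(\alpha s^2)$,*
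$$\inf_{\hat{\mathbf f}}\sup\ \mathbb E\,\mathcal E(\hat{\mathbf f})\ge c_\zeta\min\{1,n\alpha(1-\alpha)\}\,\frac\Psi N .$$
*The infimum is over all estimators, and the supremum is over all laws satisfying Assumptions 1–4.*

For fixed $\alpha$ the two bounds match for all $n\ge1$. Once $n\alpha(1-\alpha)\ge1$, they match uniformly in $\alpha$ too. Some condition on the radius is necessary: since $1\le\int r_v^2dm_v\le s^2\|r_v\|^2$, the model is empty when $\Lambda^2<\gamma N/s^2$.

The first term in (3) is a squared bias. In the second, $F(g_v(\tau)/\tau)$ is the number of parameters charged to node $v$. This number is below one when $v$ shares its parameters with other nodes. The cap $\beta$ is the cost of giving up on $v$ and predicting $1$.

### 4.3 The minimax risk for Sobolev kernels

Assumption 4 allows different nodes to use unrelated directions of $\mathbb H$, and Theorem 3(b) exploits this. Standard kernels leave less freedom. Let $\mathbb H$ be the Sobolev space $H^\sigma([0,1]^d)$ with any equivalent Hilbert norm, as for a Matérn kernel, and suppose $\zeta=2\sigma/d>1$. Define
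$$\Psi_{\rm Sob}=\inf_{\tau>0,\ S\subset V}\Big\{\Lambda^2\tau+|V\setminus S|+\frac1n\sum_{\nu>\tau}\Big(\frac\nu\tau\Big)^{1/\zeta}\Big\},\tag{4}$$
where $\nu$ runs over the eigenvalues of $M_S$, with multiplicity.

**Theorem 4.** *There are constants $c,C>0$, depending only on the kernel and on $\alpha$, such that for every weighted graph, $\gamma>0$, $n\ge1$ and $\Lambda^2\ge C\gamma N$,*
$$c\,\frac{\Psi_{\rm Sob}}N\le\inf_{\hat{\mathbf f}}\sup\ \mathbb E\,\mathcal E(\hat{\mathbf f})\le C\,\frac{\Psi_{\rm Sob}}N .$$
*The supremum is over all laws satisfying Assumptions 1 and 3. The upper bound is attained by $\tilde{\mathbf f}$ with a single configuration. On vertex-transitive graphs the statement also holds with $S$ restricted to $\{\emptyset,V\}$.*

The densities need not be bounded above or below, and the supports of different nodes need not overlap.

## 5. Examples

Fix $n,\alpha,s,\zeta$, take $\gamma=1$, let $\Lambda^2$ be a large constant times $N$, and let $N\to\infty$. The complete graph with unit weights has Green eigenvalues $1$ (once) and $1/(N+1)$. The $k$-dimensional discrete torus with weights $N^{2/k}$ has Green eigenvalues $\nu_j\asymp j^{-2/k}$. It models ratios that vary smoothly with the position of a sensor.

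By transitivity, (3) and (4) reduce to
$$\frac\Psi N\asymp\inf_\tau\Big\{\tau+\frac1N\sum_{\nu_j>\tau}\frac{\nu_j}\tau\Big\},\qquad\frac{\Psi_{\rm Sob}}N\asymp\inf_\tau\Big\{\tau+\frac1N\sum_{\nu_j>\tau}\Big(\frac{\nu_j}\tau\Big)^{1/\zeta}\Big\}.$$
Evaluating the sums gives the following orders.

| Graph | Bound (2), ignoring $b$ | Minimax, Theorem 3 | Minimax, Theorem 4 |
|---|---|---|---|
| Complete | $N^{-1/(1+\zeta)}$ | $N^{-1/2}$ | $N^{-\zeta/(1+\zeta)}$ |
| Cycle, $\zeta\ne2$ | $N^{-1/(1+\zeta)}$ | $N^{-1/2}$ | $N^{-\min\{\zeta/(1+\zeta),\,2/3\}}$ |
| Torus, $k=2$ | $(\log N/N)^{1/(1+\zeta)}$ | $(\log N/N)^{1/2}$ | $N^{-1/2}$ |
| Torus, $k\ge3$ | $N^{-2/(k(1+\zeta))}$ | $N^{-2/(k+2)}$ | $N^{-2/(k+2)}$ |

Bound (2) is polynomially loose in every row. The trace bounds for Lipschitz losses mentioned in the introduction scale as $(\operatorname{tr}M/N)^{1/2}$. This matches the order of Theorem 3 in the first three rows, but gives only $N^{-1/k}$ in the last.

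Bound (2) also suggests that collaboration helps little when $\zeta$ is large. In these examples the true exponent of $N$ never deteriorates as $\zeta$ grows, and for Sobolev kernels it can improve.

## 6. Conclusions

Formulas (3) and (4) give the minimax risk of collaborative LRE on any weighted graph, for the least favorable kernel and for Sobolev kernels respectively. Some questions remain. Our lower bounds concern the expected risk, their constants are not optimized, and they exclude radii close to the value at which the model becomes empty. We do not determine the dependence on $\alpha$ in Theorem 4, nor whether $b$ can be removed from the deviation term in Theorem 3(a).

## Appendix A. Upper bounds

The argument is PAC-Bayesian. It combines an exponential inequality of the type used by Zhang (2006) with Gaussian posteriors, as in Seeger (2002). Log-determinant bounds for kernel ridge regression and its clipped online variants appear in Zhdanov and Kalnishkan (2013), Jun et al. (2019) and Flynn (2025).

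### A.1 Auxiliary results

On positive trace-class operators, $X\mapsto\log\det(I+X)$ is increasing, concave and subadditive. It takes the same value at $T^*T$ and $TT^*$. By Fischer's inequality, it is at most the sum of its values on the diagonal blocks of $X$.

Bounding $\log(1+u)$ by $u$, or comparing the sum with an integral, gives
$$\sum_{j\ge1}\log(1+xj^{-\zeta})\le a_\zeta F(x).\tag{5}$$
The operator $\operatorname{diag}(\Sigma_v^{1/2})\,A\operatorname{diag}(\Sigma_v^{1/2})$ has the same nonzero spectrum as $\mathbf H$, and its diagonal blocks are $A_{vv}\Sigma_v$. Assumption 4 therefore implies
$$\Gamma\le a_\zeta\sum_{v\in S}F(s^2A_{vv}).\tag{6}$$

### A.2 Lemmata before Theorem 1

Let $\mathcal T(\mathbf f)=\sum_v\int\min\{(f_v-r_v)^2,\alpha^{-2}\}\,dm_v$. The clipped version of $\mathbf f$ has error at most $\mathcal T(\mathbf f)/N$.

**Lemma 5.** *For every fixed $\mathbf f$,*
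$$\mathbb E\exp\big\{\eta[\mathcal T(\mathbf f)/6-\hat L(\mathbf f)+\hat L(\mathbf r)]\big\}\le1 .$$
*If $B\ge1/\alpha$ and $|f_v-r_v|\le B$ holds $m_v$-a.e. for all $v$, then also*
$$\mathbb E\exp\big\{(n/B^2)[\hat L(\mathbf f)-\hat L(\mathbf r)-N\mathcal E(\mathbf f)]\big\}\le1 .$$

*Proof.* At a node $v$, put $y=\alpha(f_v-r_v)$ and $\Delta_Y=y^2-2y(Y-\alpha r_v)$ for $Y\in\{0,1\}$. A pair $(x,x')$ contributes $(1-\alpha)\Delta_0(x)+\alpha\Delta_1(x')$ to $\eta[\hat L(\mathbf f)-\hat L(\mathbf r)]$.

We have $(1-\alpha)p_v=(1-\alpha r_v)m_v$ and $\alpha q_v=\alpha r_vm_v$. For real $\kappa$, convexity of the exponential and then Hoeffding's lemma for a Bernoulli variable give
$$\mathbb Ee^{\kappa[(1-\alpha)\Delta_0(x)+\alpha\Delta_1(x')]}\le\int\big[(1-\alpha r_v)e^{\kappa\Delta_0}+\alpha r_ve^{\kappa\Delta_1}\big]dm_v\le\int e^{(\kappa+\kappa^2/2)y^2}dm_v .$$

For $\kappa=-1$, the last integrand is at most $1-\frac13\min(y^2,1)$. For $\kappa=1/(2\alpha^2B^2)\le1/2$, the exponent is at most $\frac54\kappa y^2\le\frac58$, so the integrand is at most $1+2\kappa y^2$. In each case, use $1+u\le e^u$ and multiply over the independent pairs. ∎

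**Lemma 6.** *For every configuration,*
$$\mathbb E\sup_w\exp\big\{\eta[\mathcal T(\mathbf f^w)/12-\operatorname{Crit}(S,A,w)+\hat L(\mathbf r)]\big\}\le1 .$$

*Proof.* Let $E\subset\mathbb H^S$ be a finite-dimensional subspace, and let $\hat{\mathbf H}_E$ be the compression of $\hat{\mathbf H}$ to $E$. Let $\pi=\mathcal N(0,\eta^{-1}I)$ on $E$, and set
$$Z=\int\exp\{\eta[\mathcal T(\mathbf f^u)/6-\hat L(\mathbf f^u)+\hat L(\mathbf r)]\}\,d\pi(u).$$
Lemma 5 gives $\mathbb EZ\le1$.

For $w\in E$, let $\pi_w=\mathcal N(w,\eta^{-1}(I+\hat{\mathbf H}_E)^{-1})$. The trace term in the mean of the quadratic loss cancels the one in the Gaussian relative entropy, so
$$\eta\int\hat L(\mathbf f^u)\,d\pi_w+\mathrm{KL}(\pi_w\|\pi)=\eta\hat L(\mathbf f^w)+\frac\eta2\|w\|^2+\frac12\log\det(I+\hat{\mathbf H}_E)\le\eta\operatorname{Crit}(S,A,w).$$
The measure $\pi_w$ is symmetric about $w$, and $\max(|a+\xi|,|a-\xi|)\ge|a|$ for all real $a,\xi$. Hence $\int\mathcal T(\mathbf f^u)\,d\pi_w\ge\mathcal T(\mathbf f^w)/2$.

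The Gibbs variational inequality now gives, simultaneously for all $w\in E$,
$$\log Z\ge\eta[\mathcal T(\mathbf f^w)/12-\operatorname{Crit}(S,A,w)+\hat L(\mathbf r)].$$
Let $E$ increase along a sequence with dense union. Continuity in $w$ and monotone convergence finish the proof. ∎

### A.3 Proof of Theorem 1

Summing Lemma 6 over $\mathcal A$ and using the minimality of the criterion, we obtain
$$\mathbb E\exp\big\{\eta[N\mathcal E(\tilde{\mathbf f})/12-\operatorname{Crit}(S,A,w)+\hat L(\mathbf r)]\big\}\le|\mathcal A|.\tag{7}$$
We have $\mathbb E[\hat L(\mathbf f^w)-\hat L(\mathbf r)]=N\mathcal E(\mathbf f^w)/2$ and $\mathbb E\log\det(I+\hat{\mathbf H})\le\Gamma$. Jensen's inequality in (7) gives the first claim.

For the second claim, let $X\succeq0$ be fixed and $z$ a bounded random vector. Then
$$\mathbb E\det(I+X+z\otimes z)=\det(I+X)\big(1+\operatorname{tr}[(I+X)^{-1}\mathbb E\,z\otimes z]\big)\le\det(I+X+\mathbb E\,z\otimes z).$$
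Split $\hat{\mathbf H}=\hat{\mathbf H}_0+\hat{\mathbf H}_1$ according to the two samples. Each part is a sum of independent positive operators of rank at most one. Applying the inequality term by term gives $\mathbb E\det(I+\hat{\mathbf H}_i)\le e^\Gamma$. Subadditivity and the Cauchy–Schwarz inequality then give $\mathbb E\det(I+\hat{\mathbf H})^{1/2}\le e^\Gamma$.

Put $u=\log(3/\delta)$. Apply Markov's inequality to this bound, to the second part of Lemma 5, and to (7). With probability at least $1-\delta$,
$$\tfrac12\log\det(I+\hat{\mathbf H})\le\Gamma+u,\qquad\hat L(\mathbf f^w)-\hat L(\mathbf r)\le N\mathcal E(\mathbf f^w)+B^2u/n,$$
$$N\mathcal E(\tilde{\mathbf f})/12\le\operatorname{Crit}(S,A,w)-\hat L(\mathbf r)+(\log|\mathcal A|+u)/\eta .$$
Combine the three inequalities, using $2/\eta\le B^2/n$. ∎

### A.4 Proof of Corollary 2

Take the configuration $(V,M/(N\lambda))$, choose $w$ with $\mathbf f^w=\mathbf r$, and let $B=1/\alpha$. Then $\|w\|^2\le N\lambda\Lambda^2=NR_0$. By (6),
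$$\Gamma\le a_\zeta N\big(s^2\bar M/(N\lambda)\big)^{1/\zeta}=a_\zeta\alpha^2nNR_0 .$$
This settles the penalized estimator.

The constrained estimator is $\mathbf f^{\hat w}$ for some $\hat w$ with $\hat L(\mathbf f^{\hat w})\le\hat L(\mathbf r)$ and $\|\hat w\|^2\le NR_0$. Since Lemma 6 is uniform in $w$, the same argument bounds $\mathcal T(\mathbf f^{\hat w})/N$. Finally, $h^2\le(1+\alpha b)^2\min(h^2,\alpha^{-2})$ whenever $|h|\le b+1/\alpha$. ∎

### A.5 Proof of Theorem 3(a)

Choose $\tau$ attaining (3) within a factor of two. Take
$$S=\{v:F(g_v(\tau)/\tau)\le\alpha^2n\beta\},\qquad A=(M^{>\tau})_S/(s^2\tau).$$
Let $\Pi$ be the projector onto the range of $M^{>\tau}$. The restriction of $\Pi\mathbf r$ to $S$ has the form $Tw'$, where $TT^{\mathsf T}=A$ and $\|w'\|^2=s^2\tau\mathcal D(\Pi\mathbf r)$. By polar decomposition, it equals $A^{1/2}w$ for some $w$ with $\|w\|\le\|w'\|$.

Since $\|\Sigma_v\|\le s^2$ and $I-\Pi\preceq\tau D$,
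$$N\mathcal E(\mathbf f^w)+\|w\|^2\le s^2\tau\,\mathcal D(\mathbf r-\Pi\mathbf r)+\beta|V\setminus S|+s^2\tau\,\mathcal D(\Pi\mathbf r)\le s^2\Lambda^2\tau+\beta|V\setminus S|.\tag{8}$$
By (6), $\Gamma\le a_\zeta\sum_{v\in S}F(g_v(\tau)/\tau)$. Since $\mathcal D(\mathbf r-\Pi\mathbf r)\le\Lambda^2$, Theorem 1 applies with $B=\max(b,1/\alpha)$. ∎

### A.6 Proof of the upper bound in Theorem 4

We first recall why *every* probability measure on the cube satisfies the eigenvalue bound of Assumption 4, with $s$ depending only on the kernel. Estimates of this kind go back to Birman and Solomyak (1967).

Extend the functions of $\mathbb H$ to a larger torus by a bounded linear extension operator. Let $P_j$ project $\mathbb H$ onto the subspace on which the first $j$ real Fourier coefficients vanish. Its codimension is at most $j$. On this subspace, the Cauchy–Schwarz inequality gives $\|f\|_\infty^2\le Cj^{1-\zeta}\|f\|^2$. The eigenvalues $\mu_i$ of any covariance operator $\Sigma$ therefore satisfy
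$$j\mu_{2j}\le\sum_{i>j}\mu_i\le\operatorname{tr}(P_j\Sigma P_j)\le\sup_x\|P_jK(x,\cdot)\|^2\le Cj^{1-\zeta}.$$
Together with $\mu_1\le\sup_xK(x,x)$, this proves the claim.

Given $(S,\tau)$, let $(\nu_j,u_j)$ be orthonormal eigenpairs of $M_S$, and take $A=M_S^{>\tau}/(s^2\tau)$. Since $\mathcal D_S(\mathbf r|_S)\le\Lambda^2$, projecting $\mathbf r|_S$ onto the range of $A$ gives the final bound of (8) again.

In the basis $(u_j)$, the nonzero diagonal blocks of $\mathbf H$ are
$$\frac{\nu_j}{s^2\tau}\sum_{v\in S}u_j(v)^2\,\Sigma_v,\qquad\nu_j>\tau .$$
Each sum is the covariance operator of a mixture of the $m_v$, so it obeys the eigenvalue bound. Fischer's inequality and (5) give $\Gamma\le a_\zeta\sum_{\nu_j>\tau}(\nu_j/\tau)^{1/\zeta}$. Apply Theorem 1 with $(S,\tau)$ nearly optimal in (4). ∎

## Appendix B. Lower bounds

### B.1 Two lemmata on Green matrices

The first lemma shows that the low-frequency trace is accounted for by the number of large eigenvalues and by disjoint groups of nodes. Its proof uses the radial projection of a spectral embedding, a device borrowed from Lee et al. (2014).

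**Lemma 7 (packing).** *There is a universal $c_1\in(0,1)$ with the following property. Let $\tau>0$ and $S_0=\{v:M_{vv}\le\tau\}$. There are $\ell\ge0$ disjoint sets $T\subset S_0$, each with $\|M_T\|\ge c_1\tau$, such that*
$$\sum_{v\in S_0}g_v(\tau)\le\tau\,[\,2\ell+73\,\#(M,\tau)\,].$$

*Proof.* Let $S\subset S_0$. Write $g_v=(M_S^{>\tau})_{vv}\le\tau$ and $g(T)=\sum_{v\in T}g_v$. The first two steps prove the following claim.

> If $g(S)>72\tau\,\#(M_S,\tau)$, then some $T\subset S$ has $\|M_T\|\ge c_1\tau$ and $g(T)\le2\tau$.

Put $a=10^{-3}$, $\varepsilon=a/144$ and $c_1=a^2\varepsilon$.

***First step: choosing a scale.*** For $i\ge0$, let $\tau_i=18^i\tau$ and $k_i=\#(M_S,\tau_i)$. Let $\Pi_i$ be the spectral projector of $M_S$ above $\tau_i$. Give scale $i$ the weight $\tau_ik_i$, and let $\Omega$ be the total weight. For $\nu>\tau$,
$$\nu/18\le\sum_{i:\tau_i<\nu}\tau_i\le2\nu,\tag{9}$$
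so $g(S)\le18\Omega$.

Call $v$ *weak at scale $i$* if $(M_S^{>\tau_i})_{vv}<\varepsilon g_v$. Let $b_i$ be the sum of $(\Pi_i)_{vv}$ over these nodes. If $i(v)$ is the first scale at which $v$ is weak, then (9) gives
$$\sum_{i\ge i(v)}\tau_i(\Pi_i)_{vv}\le2\,(M_S^{>\tau_{i(v)}})_{vv}\le2\varepsilon g_v .$$
Hence $\sum_i\tau_ib_i\le36\varepsilon\Omega=a\Omega/4$. Each of the following families has weight at most $\Omega/4$:

- the scale $i=0$, by the hypothesis of the claim;
- the scales $i\ge1$ with $k_{i-1}>72k_i$, since then $\tau_ik_i\le\tau_{i-1}k_{i-1}/4$;
- the scales with $b_i>ak_i$.

So some $i\ge1$ satisfies $k:=k_i\ge1$, $k_{i-1}\le72k$ and $b_i\le ak$. Fix this scale and write $\Pi=\Pi_i$.

***Second step: finding a group.*** Let $(\nu_j,u_j)_{j\le k}$ be the top orthonormal eigenpairs of $M_S$. For $v\in S$, define
$$x_v=(u_j(v))_{j\le k},\qquad y_v=(\sqrt{\nu_j}\,u_j(v))_{j\le k},\qquad z_v=x_v\otimes\hat y_v,$$
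where $\hat y=y/|y|$ and $\hat0=0$.

The vector $x_v$ is the image of $y_v$ under a fixed linear map of norm at most $\tau_i^{-1/2}$. Also $|y'|\,|\hat y-\hat y'|\le2|y-y'|$ for all $y,y'$. Thus $z_v$ is a $3\tau_i^{-1/2}$-Lipschitz function of $y_v$ that vanishes at $0$. Since $\mathcal D_S(y)=k$, inequality (1) gives $\mathcal D_S(z)\le9k/\tau_i$.

The Gram matrix $Z$ of the $z_v$ has entries $\Pi_{uv}\langle\hat y_u,\hat y_v\rangle$ and trace $k$. Moreover,
$$\operatorname{tr}[(I-\Pi_{i-1})Z]\le\tau_{i-1}\mathcal D_S(z)\le k/2 .$$
So $\operatorname{tr}(\Pi_{i-1}Z)\ge k/2$, and the Cauchy–Schwarz inequality yields
$$\sum_{u,v}\Pi_{uv}^2\langle\hat y_u,\hat y_v\rangle^2\ge\frac{k^2}{4k_{i-1}}\ge\frac k{288}\ge3ak .$$

Recall that $\sum_v\Pi_{uv}^2=\Pi_{uu}$. The pairs with $u$ weak contribute at most $ak$ to the last sum, and so do the pairs with $\langle\hat y_u,\hat y_v\rangle^2<a$. Therefore there is a node $v$ with $\Pi_{vv}>0$ for which
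$$T'=\{u\text{ not weak}:\langle\hat y_u,\hat y_v\rangle^2\ge a\}\quad\text{satisfies}\quad\sum_{u\in T'}\Pi_{uv}^2\ge a\Pi_{vv}.$$
Since $\Pi_{uv}^2\le\Pi_{uu}\Pi_{vv}$ and $g_u\ge\tau\Pi_{uu}$, we get $g(T')\ge a\tau$.

Let $T\subset T'$ be minimal with $g(T)\ge a\tau$. Then $g(T)\le2\tau$. The matrix $M_T$ dominates the Gram matrix of $(y_u)_{u\in T}$, so
$$\|M_T\|\ge\sum_{u\in T}\langle y_u,\hat y_v\rangle^2\ge a\sum_{u\in T}|y_u|^2\ge a\varepsilon\,g(T)\ge c_1\tau .$$
This proves the claim.

***Third step: iteration.*** For any $S\subset V$, let $\Theta(S)=\operatorname{tr}(M_S-\tau I)_+$. If $\xi_v$ denotes column $v$ of $M^{1/2}$, then
$$\Theta(S)=\max_P\Big\{\sum_{v\in S}|P\xi_v|^2-\tau\operatorname{rank}P\Big\},$$
where $P$ runs over orthogonal projectors. By the singular value decomposition, one maximizer has rank $\#(M_S,\tau)$ and satisfies $|P\xi_v|^2=(M_S^{>\tau})_{vv}$ for $v\in S$. Hence, for $S'\subset S$,
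$$\Theta(S')\ge\sum_{v\in S'}(M_S^{>\tau})_{vv}-\tau\,\#(M_S,\tau),\tag{10}$$
with equality when $S'=S$.

Start from $S_0$ and remove the set $T$ of the claim for as long as the claim applies. Let $\ell$ be the number of removals. By (10), each removal lowers $\Theta$ by at most $2\tau$. The final set $S$ has $\Theta(S)\le72\tau\,\#(M_S,\tau)\le72\tau\,\#(M,\tau)$, by interlacing. Thus $\Theta(S_0)\le2\tau\ell+72\tau\,\#(M,\tau)$. Applying (10) to $S_0\subset V$ completes the proof. ∎

The next lemma spreads a mass over the graph until no node holds more than $1/2$. This is the divisible sandpile of Levine and Peres (2009).

**Lemma 8 (sandpile).** *For every $k\in[0,\infty)^V$ there is a set $S\subset V$ with $|V\setminus S|\le2\sum_vk_v$ such that*
$$\sum_vk_vf_v^2\le\frac12\sum_vf_v^2$$
*for all $f\in\mathbb R^V$ with $Df=0$ outside $S$.*

*Proof.* Let $h$ minimize $\frac12\mathcal D(h)-\sum_v(k_v-\frac12)h_v$ over $h\ge0$. Put $S=\{h=0\}$ and $k'=k-Dh$. The optimality conditions say that $k'\le1/2$, with equality outside $S$. On $S$ we have $Dh\le0$, so $k'\ge0$ there. Hence
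$$\tfrac12|V\setminus S|\le\sum_vk'_v=\sum_vk_v-\gamma\sum_vh_v\le\sum_vk_v .$$
For $u\notin S$,
$$(D(f^2))_u=2f_u(Df)_u-\sum_vW_{uv}(f_u-f_v)^2-\gamma f_u^2\le0 .$$
Therefore $\sum_vk_vf_v^2=\sum_vk'_vf_v^2+\langle h,D(f^2)\rangle\le\frac12\sum_vf_v^2$. ∎

### B.2 A hypercube of likelihood-ratios

We use Assouad's method (see Tsybakov, 2009). Let $\mathcal X_-,\mathcal X_0,\mathcal X_+$ be disjoint subsets of $\mathcal X$ with positive finite measure. Let $r_0$ be a function such that $\alpha r_0$ equals $0$, $1/2$ and $1$ on these sets respectively. Let $\rho_v$ be probability densities on $\mathcal X_0$, and write $\|\psi\|_\rho^2=\sum_v\int\psi(v,x)^2d\rho_v(x)$. Put $\omega=\alpha(1-\alpha)$ and $\theta_0=10^{-3}$.

Consider finitely many functions $\psi_l$ on $V\times\mathcal X$ that vanish on $V\times\mathcal X_\pm$, are orthogonal for $\|\cdot\|_\rho$, and satisfy
$$\sum_l\psi_l(v,x)^2\le\theta_0\quad\text{for all $v$ and $\rho_v$-a.e. }x.\tag{11}$$
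For a sign vector $\epsilon$, let $y^\epsilon=\sum_l\epsilon_l\psi_l$. Let $\bar y^\epsilon$ be $y^\epsilon$ clipped to $[-1/2,1/2]$.

**Lemma 9.** *In each of the following cases there are laws indexed by $\epsilon$, carried by $\mathcal X_-\cup\mathcal X_0\cup\mathcal X_+$, with the stated ratios.*

*(i) If $n\omega\|\psi_l\|_\rho^2\le\theta_0$ for all $l$, the ratios are $r_0+\bar y^\epsilon/(2\alpha)$, and $m_v\le2\omega\rho_v$ on $\mathcal X_0$.*

*(ii) If $n\|\psi_l\|_\rho^2\le\theta_0$ for all $l$, the ratios are $r_0+y^\epsilon/(2\alpha)$.*

*In both cases, for every estimator and every set $E$ containing at least $99\%$ of the sign vectors,*
$$\max_{\epsilon\in E}N\,\mathbb E_\epsilon\,\mathcal E(\hat{\mathbf f})\ge\frac\beta{150}\sum_l\|\psi_l\|_\rho^2 .$$

*Proof.* ***Construction.*** For $|y|\le1/2$, let $Z=1+(1-2\alpha)y\in[1/2,3/2]$ and
$$P(y)=\frac{\alpha(1-y)}{2Z},\qquad Q(y)=\frac{(1-\alpha)(1+y)}{2Z}.$$
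Then $P+Q=1/2$, $(1-\alpha)P+\alpha Q=\omega/Z$, and $Q/(\omega/Z)=(1+y)/(2\alpha)$.

In case (i) let $\chi\equiv1$. In case (ii) let $\chi(y)=\min(1,2-4|y|)$. On $\mathcal X_0$, set
$$p_v=(\chi^2P)(\bar y^\epsilon_v)\,\rho_v,\qquad q_v=(\chi^2Q)(\bar y^\epsilon_v)\,\rho_v .$$
Spread the remaining mass of $p_v$ uniformly on $\mathcal X_-$, and that of $q_v$ uniformly on $\mathcal X_+$. Draw all observations independently. The ratios are as stated. In case (ii) this holds because $m_v$ vanishes wherever $y^\epsilon_v\ne\bar y^\epsilon_v$.

***Distance between neighbors.*** Since $Q'=-P'=\omega/Z^2$, the curve $y\mapsto(\chi\sqrt P,\chi\sqrt Q)$ has squared speed
$$\frac{\chi'^2}2+\frac{\chi^2\omega}{2Z^2(1-y^2)} .$$
This is at most $3\omega$ in case (i) and at most $9$ in case (ii).

For $t,t'\in[0,1/2]$ we have $|\sqrt{1-t}-\sqrt{1-t'}|\le|\sqrt t-\sqrt{t'}|$. Hence $\mathcal X_\pm$ contribute no more than $\mathcal X_0$ to the squared Hellinger distances $\int(\sqrt p-\sqrt{p'})^2$ and $\int(\sqrt q-\sqrt{q'})^2$. Flipping $\epsilon_l$ changes $y^\epsilon$ by $\pm2\psi_l$. By subadditivity over independent observations, the two laws of the full sample are at squared Hellinger distance at most $2\cdot9\cdot4\,\theta_0<1/4$. Their total variation distance is thus at most $1/2$.

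***Risk.*** Let $\hat y$ be $2\alpha\hat{\mathbf f}-1$ clipped to $[-1/4,1/4]$, and let $\hat\epsilon_l$ be the sign of $\langle\hat y,\psi_l\rangle_\rho$. Draw $\epsilon$ uniformly. Then $\mathbb P(\hat\epsilon_l\ne\epsilon_l,\ \epsilon\in E)\ge1/4-1/100$. Bessel's inequality gives
$$\mathbb E\big[1_E\|\hat y-y^\epsilon\|_\rho^2\big]\ge0.24\sum_l\|\psi_l\|_\rho^2 .$$

Where $|y^\epsilon|>1/4$, we have $(\hat y-y^\epsilon)^2\le64(y^\epsilon)^4$. By (11), $\mathbb E(y^\epsilon)^4\le3\theta_0\sum_l\psi_l^2$ pointwise. These points therefore contribute at most $0.192\sum_l\|\psi_l\|_\rho^2$, and the other points contribute at least $\frac1{25}\sum_l\|\psi_l\|_\rho^2$. At those other points, $m_v\ge\frac23\omega\rho_v$ and $|\hat f_v-r_v|\ge|\hat y_v-y^\epsilon_v|/(2\alpha)$. The lemma follows because $\omega/\alpha^2=\beta$. ∎

### B.3 Proof of Theorem 3(b)

***The kernel.*** Split $[0,1]$ into three intervals $\mathcal X_-,\mathcal X_0,\mathcal X_+$. Split $\mathcal X_0$ into countably many intervals, called *cells*, with infinitely many of each *type* $J=1,2,\dots$. Let $\mathbb H$ have the orthonormal basis
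$$h_0=\frac{s\sqrt\alpha}2\,r_0,\qquad h_I=\Big(\frac{s^2J}{4\omega(J+1)^\zeta}\Big)^{1/2}1_I\quad(I\text{ a cell of type }J).$$
The coefficients of a function are determined by its values, since only $h_0$ is nonzero on $\mathcal X_+$. So $\mathbb H$ is a separable RKHS with a bounded kernel, and $\|r_0\|^2=4/(\alpha s^2)$.

Suppose $\rho_v$ gives mass $1/J$ to each of $J$ cells of type $J$, and take the laws of Lemma 9(i). Then $m_v(\mathcal X_+)\le\alpha$, and each of these cells has $m_v$-mass at most $2\omega/J$. In particular $\int h_0^2dm_v\le s^2/2$. Consequently,
$$\int\Big(\xi_0h_0+\sum_I\xi_Ih_I\Big)^2dm_v\le s^2\xi_0^2+s^2(J+1)^{-\zeta}\sum_{I:\rho_v(I)>0}\xi_I^2 .$$
Thus Assumption 4 holds.

***Packings give lower bounds.*** Fix $\tau>0$. A *packing* is a family of disjoint sets $T\subset V$, with integers $J_T\ge1$ and $k_T\ge0$, such that $M_T$ has at least $k_T$ eigenvalues of size at least $c_1\tau J_T^\zeta$. Its value is
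$$\mathcal V=\sum_Tk_T\min\{\beta,\ J_T/(\alpha^2n)\}.$$
We claim that every packing satisfies
$$N\inf_{\hat{\mathbf f}}\sup\mathbb E\,\mathcal E(\hat{\mathbf f})\gtrsim_\zeta\min\{\mathcal V,\ s^2\Lambda^2\tau\}.\tag{12}$$

Assume $\mathcal V>0$. Give each $T$ its own $J_T$ cells of type $J_T$. For $v\in T$, let $\rho_v$ give equal mass to these cells. All remaining nodes use one further cell of type $1$.

For $\theta\le\theta_0$, put $a_T^2=\theta\min\{1,J_T/(n\omega)\}$. For each cell $I$ of $T$, and each of the $k_T$ top orthonormal eigenvectors $u$ of $M_T$, define
$$\psi(v,x)=a_T\,\tilde u(v)\,1_I(x),$$
where $\tilde u$ is the harmonic extension of $u$. Only the nodes of $T$ put mass on $I$. So these functions are orthogonal, with $\|\psi\|_\rho^2=a_T^2/J_T\le\theta_0/(n\omega)$. They satisfy (11) because $\sum_uu(v)^2\le1$. Also $\beta\sum\|\psi\|_\rho^2=\theta\mathcal V$.

At a point of a cell of $T$, the vector $y^\epsilon\in\mathbb R^V$ has energy at most $a_T^2k_T/(c_1\tau J_T^\zeta)$. By (1), so does $\bar y^\epsilon$. Expanding the ratios in the basis of $\mathbb H$ gives, for every $\epsilon$,
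$$\mathcal D(\mathbf r)\le\frac{4\gamma N}{\alpha s^2}+\sum_T\frac{\beta(J_T+1)^\zeta}{s^2}\cdot\frac{a_T^2k_T}{c_1\tau J_T^\zeta}\le\frac{\Lambda^2}2+\frac{2^\zeta\theta\mathcal V}{c_1s^2\tau}.$$
Take $\theta=\min\{\theta_0,\ c_1s^2\Lambda^2\tau/(2^{\zeta+1}\mathcal V)\}$. Then Assumption 3 holds, and Lemma 9(i) proves (12).

***Three packings suffice.*** Set $\tau=\Psi/(2s^2\Lambda^2)$. At this $\tau$, the sum over nodes in (3) is at least $\Psi/2$. Consider the following packings, with values $\mathcal V_1,\mathcal V_2,\mathcal V_3$.

1. The singletons $\{v\}$ with $M_{vv}>\tau$, each with $k_T=1$ and $J_T=\lfloor(M_{vv}/\tau)^{1/\zeta}\rfloor$.
2. The $\ell$ sets of Lemma 7, each with $k_T=J_T=1$.
3. The single set $V$, with $J_T=1$ and $k_T=\#(M,\tau)$.

The nodes with $M_{vv}>\tau$ contribute at most $2\mathcal V_1$ to the sum in (3). By Lemma 7 and $F(x)\le x$, the other nodes contribute at most $[2\ell+73\,\#(M,\tau)]/(\alpha^2n)$. Since $\min\{\beta,1/(\alpha^2n)\}=\min\{1,n\omega\}/(\alpha^2n)$, we obtain
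$$\min\{1,n\omega\}\,\Psi/2\le2\mathcal V_1+2\mathcal V_2+73\mathcal V_3 .$$
Apply (12) to the best of the three packings. ∎

### B.4 Proof of the lower bound in Theorem 4

Let $\mathcal P$ be the maximum of $\sum_{j=1}^{nN}\operatorname{tr}X_j$ over symmetric $N\times N$ matrices satisfying
$$0\preceq X_j\preceq I/n,\qquad\sum_j(X_j)_{vv}\le1\ \ (v\in V),\qquad\sum_jj^\zeta\operatorname{tr}(DX_j)\le\Lambda^2 .$$
We show that the minimax risk is at least $c\mathcal P/N$, and that $\mathcal P\ge\Psi_{\rm Sob}/8$.

***From the program to the risk.*** Let $\mathcal X_-,\mathcal X_0,\mathcal X_+$ be disjoint closed cubes in the interior of $[0,1]^d$. Choose $r_0$ smooth, and let every $\rho_v$ be uniform on $\mathcal X_0$. Let $(\phi_j)$ be the real trigonometric orthonormal basis of $L^2(\rho_v)$, ordered by frequency, multiplied by a smooth cutoff equal to $1$ on $\mathcal X_0$ and to $0$ on $\mathcal X_\pm$. Then $\phi_j^2\le2$ on $\mathcal X_0$, and $\|\sum_j\xi_j\phi_j\|_{\mathbb H}^2\le C\sum_jj^\zeta\xi_j^2$.

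Write each optimal $X_j$ as $\sum_it_{ji}t_{ji}^{\mathsf T}$, with vectors $t_{ji}$ that are orthogonal for fixed $j$. Put $\psi_{ji}(v,x)=\sqrt\theta\,t_{ji}(v)\phi_j(x)$. For $\theta\le\theta_0/2$, these functions meet the conditions of Lemma 9(ii), and $\sum\|\psi_{ji}\|_\rho^2=\theta\mathcal P$.

Regard $y^\epsilon$ as an element of $\mathbb H^N$. For uniform signs,
$$\mathbb E\,\mathcal D(y^\epsilon)\le C\theta\sum_jj^\zeta\operatorname{tr}(DX_j)\le C\theta\Lambda^2 .$$
Take $\theta$ small, depending only on the kernel and on $\alpha$. By Markov's inequality, at least $99\%$ of the sign vectors then have $\mathcal D(y^\epsilon)\le\alpha^2\Lambda^2$. If $\Lambda^2\ge4\gamma N\|r_0\|^2$, the triangle inequality shows that their ratios satisfy Assumption 3. Lemma 9 gives a minimax risk of at least $\beta\theta\mathcal P/(150N)$.

***Value of the program.*** The scalar constraints hold strictly at $X_j=0$. By Lagrange duality, there are $t\ge0$ and $k\in[0,\infty)^V$ such that
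$$\mathcal P=t\Lambda^2+\sum_vk_v+\frac1n\sum_{j=1}^{nN}\operatorname{tr}\big(I-\operatorname{diag}(k)-tj^\zeta D\big)_+ .\tag{13}$$
Let $S$ be the set that Lemma 8 associates with $k$, and put $\tau=4t$.

Fix $j$. Let $f$ be the harmonic extension of a linear combination of eigenvectors of $M_S$ with eigenvalues at least $\tau j^\zeta$. Then $tj^\zeta\mathcal D(f)\le|f|^2/4$, and Lemma 8 gives
$$f^{\mathsf T}\big(I-\operatorname{diag}(k)-tj^\zeta D\big)f\ge|f|^2/4 .$$
By the min–max principle, the $j$-th trace in (13) is at least a quarter of the number of eigenvalues of $M_S$ that are at least $\tau j^\zeta$.

Suppose that $S$ is empty, or that some eigenvalue of $M_S$ is at least $\tau(nN)^\zeta$. Then $\mathcal P\ge N/4$. This suffices, because taking $S=\emptyset$ in (4) shows that $\Psi_{\rm Sob}\le N$. Otherwise $\tau>0$, and summing over $j$ gives
$$\mathcal P\ge\frac{\Lambda^2\tau}4+\frac{|V\setminus S|}2+\frac1{4n}\sum_{\nu>\tau}\big\lfloor(\nu/\tau)^{1/\zeta}\big\rfloor\ge\frac{\Psi_{\rm Sob}}8 .$$

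Finally, the dual objective in (13) is convex in $k$ and invariant under automorphisms of the weighted graph. On a vertex-transitive graph we may therefore take $k$ constant. The conclusion of Lemma 8 then holds with $S=V$ if $k\le1/2$, and with $S=\emptyset$ otherwise. This proves the last assertion of the theorem. ∎
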